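# An Index Theorem for Multi-Armed Bandits With Concomitant Variables

Claude

*Autonomous unpublished manuscript*

We study Bayesian allocation among a standard treatment and $K$ new ones when an observed covariate of each patient is added to the reward. The unknown mean effects are bounded and a priori independent. Under regularity conditions on the covariates and errors, we determine when the total reward of an index policy approaches the Bayes value as the horizon $T$ grows. (a) If the full-information value is multilinear in suitable scales, then an explicit index has total loss $O(1/T)$, and no other horizon-free policy has vanishing loss. (b) When the full-information value is strictly convex, multilinearity is also necessary. (c) For nonpositive effects, multilinearity holds when the covariates are independent with exponential upper tails, under any monotone restrictions on combining treatments. For a single choice among several new treatments, a converse characterizes the exponential tail. (d) A small departure $\eta$ from multilinearity costs $O(\eta^2+1/T)$.

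KEY WORDS: Sequential allocation; Covariates; Index policy; Certainty equivalent; Restless bandit.

## 1. INTRODUCTION AND SUMMARY

Suppose that $K$ new drugs and a standard treatment are available for a disease, and that patients are treated one at a time. On examining a patient, the physician learns the benefit $W_a$ that drug $a$ would confer relative to the standard. Each drug also has side effects, whose mean $\Theta_a\le 0$ can be learned only by using it. The aim is to maximize the expected total response.

Without covariates, the theorem of Gittins and Jones (1974) solves the discounted problem: each drug has an index, computed from its own posterior distribution, and the largest index determines the choice. That theorem does not apply when a drug's attractiveness changes from patient to patient. It also fails in general when several treatments may be used at once (Gittins, Glazebrook, and Weber 2011).

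With a covariate and one new drug, Woodroofe (1979, Lemma 1) found the limit of the Bayes rule as the discount factor tends to 1. The limiting rule gives the drug when $W+I>0$, where

$$M(I)=\int M\,d\pi,\qquad M(\theta)=E(W+\theta)^+, \tag{1.1}$$

and $\pi$ is the current posterior distribution. With $K$ drugs, the same argument suggests one equation for $K$ unknown quantities, each of which may depend on all $K$ posterior distributions. We ask when the problem nevertheless separates.

Here is the principal case in which it does. Let the $W_a$ be independent, with bounded densities and upper tails $\Pr(W_a>x)=c_ae^{-\lambda_ax}$ for $x\ge0$, where $0<c_a<1$. Let the $\Theta_a\le0$ be independent and bounded, and let the responses have bounded twelfth moments. Give each patient the drug that maximizes $W_a+I_a$, where

$$I_a=\lambda_a^{-1}\log E\{e^{\lambda_a\Theta_a}\mid\text{data}\}, \tag{1.2}$$

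and give the standard if the maximum is negative. We show that the expected *total* response of the first $T$ patients is within $C/T$ of the best possible, simultaneously for all $T$. The exact Bayes policy for horizon $T$ departs from this rule on a bounded expected number of patients. The same indices work when drugs may be combined, subject to arbitrary random contraindications and monotone costs.

The general condition is that the value of one period with known parameters be a multilinear function of transformed parameters $g_1(\theta_1),\ldots,g_K(\theta_K)$. The index is then the posterior certainty equivalent of $\Theta_a$ in the scale $g_a$. Theorem 1, the main result, proves this. Section 4 gives two converses. The second shows that, for independent covariates and one drug per patient, the exponential tail is forced. Section 5 shows that a small violation of the condition has only a quadratic cost, uniformly in the horizon.

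The proof has two parts. First, an exact identity writes the regret of any policy as the cost of its departures from the index rule plus a term that depends on the policy only through how often each treatment is used. Second, an entropy inequality shows that a policy that pays $G$ for its departures can change the latter term by at most $\epsilon G+C_\epsilon/T$.

Earlier work on covariates has mostly concerned the myopic rule. Woodroofe (1979) proved that every rule between the myopic rule and (1.1) is optimal up to a term of smaller order than the Bayes regret, and Sarkar (1991) extended the result on the myopic rule. Goldenshluger and Zeevi (2009) and Bastani, Bayati, and Khosravi (2021) obtain optimal orders of regret. Raghavan et al. (2023) compare a greedy rule with the Bayes policy up to polylogarithmic factors, and Singhvi, Zou, and Bhattacharjee (2026) do so to first order in high dimensions. Our model with one drug per patient is essentially that of Lin, Zhang, and Hauser (2015). They prove that the index of Whittle (1988) exists and find it numerically close to optimal. At a fixed discount factor, random availability of treatments already prevents index policies from being optimal in general (Dayanik, Powell, and Yamazaki 2008).

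Explicit solutions in the undiscounted limit were found by Kelly (1981) for Bernoulli arms without covariates, and by Bolton and Harris (2000) and Keller and Rady (2020) for games with one type of risky arm. The quantity (1.2), with a tuned and varying $\lambda$, is used by O'Donoghue (2021) to obtain regret bounds of order $\sqrt T$, up to logarithms. Our multilinearity condition is the utility independence of Keeney (1972), and our identity is in the spirit of the accounting in Weber (1992).

## 2. STRUCTURE OF THE PROBLEM

This section sets out the model, defines the indices, and derives the identity.

### 2.1 The Model

Let $\mathcal S$ be a family of subsets of $\{1,\ldots,K\}$ whose union is $\{1,\ldots,K\}$. Its members are the possible prescriptions, and it contains $\emptyset$, the standard treatment. Patient $t$ has a covariate $X_t=(X_t(S):S\in\mathcal S)$. The $X_t$ are iid copies of $X$, where $X(\emptyset)=0$ and $EX(S)^+<\infty$. The value $X(S)=-\infty$ means that $S$ may not be given.

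The $n$th use of treatment $a$ produces the response

$$Y_{a,n}=\Theta_a+Z_{a,n}.$$

If patient $t$ is given $S$, we observe the next response of each $a\in S$. The reward is $X_t(S)$ plus the sum of these responses.

The $K$ sequences $(\Theta_a,Z_{a,1},Z_{a,2},\ldots)$ have known distributions and are independent of one another and of the covariates. Each $\Theta_a$ lies in a compact interval $J_a$, possibly a point, and $B=J_1\times\cdots\times J_K$. We assume

$$E(Z_{a,n}\mid\Theta_a,Z_{a,1},\ldots,Z_{a,n-1})=0,\qquad E|Z_{a,n}|^{12}\le b_0 .$$

This allows binary responses and nuisance parameters. No smoothness of the priors or likelihoods is needed.

For $w\in\mathbb R^K$, write $w(S)=\sum_{a\in S}w_a$ and

$$M(w)=E\max_{S}\{X(S)+w(S)\}.$$

Let $s(X,w)$ be the maximizing set, with ties broken in a fixed order. Let $\Delta(X,w)$ be the difference between the largest and second largest of the values $X(S)+w(S)$. We assume throughout that, for some $L$ and $p_0>0$ and all $\theta\in B$:

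**C1.** $\Pr\{\Delta(X,\theta)\le u\}\le Lu$ for all $u>0$.

**C2.** $\Pr\{s(X,\theta)=S\}\ge p_0$ for all $S\in\mathcal S$.

Thus near ties are rare, and every prescription is best for some patients. The letters $C$ and $c$ denote positive constants that depend only on $K,B,L,p_0$, and $b_0$.

The function $M$ is convex, and on $B$ its partial derivatives are $p_a(\theta)=\Pr\{a\in s(X,\theta)\}\ge p_0$. The maximizers at $\theta$ and $\theta'$ agree when $\Delta(X,\theta)>|\theta-\theta'|_1$, so

$$|p_a(\theta)-p_a(\theta')|\le L|\theta-\theta'|_1,\qquad\theta,\theta'\in B. \tag{2.1}$$

### 2.2 Policies and Indices

A *policy* $\delta=(S_1,S_2,\ldots)$ chooses an allowed $S_t$ as a function of $X_1,\ldots,X_t$, the responses already observed, and an independent randomizer. Let $N_t=(N_{1,t},\ldots,N_{K,t})$ count the uses of each treatment by time $t$. Let $V_T(\delta)$ be the expected total reward of the first $T$ patients, and let $U_T=\sup_\delta V_T(\delta)$ be the Bayes value. We call a single policy $\delta$ *optimal in the limit* if

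$$U_T-V_T(\delta)\to0\quad\text{as }T\to\infty .$$

The difference is not divided by $T$ or by the regret.

A *scale* is a convex function $g_a$ on $J_a$ whose derivative lies in $[p_0,1]$ and is Lipschitz with constant $L$. By (2.1), every section $M(\cdot,\theta_{-a})$, obtained by fixing the other coordinates, is a scale. We call the model *multilinear* if there are scales for which

$$M(\theta)=\Phi\{g_1(\theta_1),\ldots,g_K(\theta_K)\},\qquad\theta\in B, \tag{2.2}$$

with $\Phi$ affine in each variable separately. If (2.2) holds with any functions $g_a$, then it holds with sections of $M$, because these are affine transforms of the $g_a$. Such transforms do not change the indices below.

For $n=(n_1,\ldots,n_K)$, let $\mathcal F_n$ be generated by the first $n_a$ responses of each treatment $a$. Let $\mu_a(j)$ and $v_a(j)$ be the mean and variance of $\Theta_a$ given $Y_{a,1},\ldots,Y_{a,j}$. Given scales $g_a$, define the index and the premium by

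$$I_a(j)=g_a^{-1}\big[E\{g_a(\Theta_a)\mid Y_{a,1},\ldots,Y_{a,j}\}\big],\qquad\rho_a(j)=I_a(j)-\mu_a(j).$$

By Jensen's inequality and Taylor's theorem, $0\le g_a(I_a)-g_a(\mu_a)\le Lv_a/2$. Hence

$$0\le\rho_a(j)\le Lv_a(j)/(2p_0). \tag{2.3}$$

Write $I(n)=(I_1(n_1),\ldots,I_K(n_K))$, a point of $B$. The *index policy* $\delta^*$ is

$$S_t=s\{X_t,I(N_{t-1})\}.$$

It solves the one-period problem as though the parameters were equal to their indices.

### 2.3 Examples

*Example 1: One new treatment.* Let $K=1$, and let $W=X(\{1\})$ have a bounded density, with $0<\Pr(W+\theta>0)<1$ on $J_1$. Then C1 and C2 hold, (2.2) holds with $g_1=M$, and the index is (1.1).

*Example 2: Exponential tails.* Let $J_a\subset(-\infty,0]$. Let $W_1,\ldots,W_K$ be independent, with bounded densities and

$$\Pr(W_a>x)=c_ae^{-\lambda_ax},\qquad x\ge0,\quad0<c_a<1,\quad\lambda_a>0. \tag{2.4}$$

Let

$$X(S)=\sum_{a\in S}W_a-D(S),$$

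where $D$ is a random set function with values in $[0,\infty]$. We assume that $D$ is independent of the $W_a$, is nondecreasing under inclusion, and has $D(\emptyset)=0$. The family $\mathcal S$ consists of the sets with $\Pr\{D(S)<\infty\}>0$.

Taking $D(S)=0$ for $|S|\le1$ and $D(S)=\infty$ otherwise gives the problem of Section 1. Other choices give multiple plays, random availability, matchings, knapsack constraints, and known adverse interactions.

Two distinct sets differ in some $a$, so the difference of their values, when finite, has a bounded conditional density. This gives C1. For C2, choose $k$ with $\Pr\{D(S)\le k\}>0$. The set $S$ is best whenever $D(S)\le k$, $W_a+\theta_a>k$ for $a\in S$, and $W_a<0$ for $a\notin S$.

To verify (2.2), condition on $D$ and on $W_b$, $b\ne a$. The maximum of $X(S)+\theta(S)$ is the best value attainable without $a$ plus $(W_a+\theta_a-\beta_a)^+$. Here $\beta_a$ does not involve $W_a$ or $\theta_a$, and $0\le\beta_a\le\infty$ because removing $a$ from a set cannot increase $D$. Since $\beta_a-\theta_a\ge0$, the conditional expectation of the last term is

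$$c_a\lambda_a^{-1}e^{-\lambda_a\beta_a}e^{\lambda_a\theta_a}.$$

So $M$ is affine in each $e^{\lambda_a\theta_a}$, and the index is (1.2). It does not depend on the $c_a$ or on the distribution of $D$.

For instance, suppose that a side effect of unit cost occurs with unknown probability, whose posterior distribution is beta$(i,j)$. The index is then $\lambda_a^{-1}\log{}_1F_1(i;i+j;-\lambda_a)$.

*Example 3: Risk factors.* Suppose that there is one drug, with benefit $W$ as in (2.4). Each patient has a nonempty random set $R$ of risk factors, independent of $W$. Factor $a$ produces a separately observed side effect with mean $\Theta_a\le0$. Then $X(R)=W$, other nonempty sets are excluded, and $M(\theta)$ is proportional to $E\prod_{a\in R}e^{\lambda\theta_a}$. The conditions hold, and the index is again (1.2).

### 2.4 An Identity for the Regret

Fix any scales, and define

$$H(n)=\sum_a\sum_{j<n_a}\rho_a(j),\qquad e(n)=E\{M(\Theta)\mid\mathcal F_n\}-M\{I(n)\}.$$

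For a policy $\delta$, with $I=I(N_{t-1})$ computed from its own data, let

$$\gamma_t=\max_S\{X_t(S)+I(S)\}-\{X_t(S_t)+I(S_t)\},\qquad G_T(\delta)=\sum_{t\le T}E\gamma_t.$$

Then $G_T(\delta)\ge0$ and $G_T(\delta^*)=0$.

*Lemma 1:* For every policy,

$$T\,EM(\Theta)-V_T(\delta)=G_T(\delta)+EH(N_T)+\sum_{t=0}^{T-1}Ee(N_t). \tag{2.5}$$

If (2.2) holds, then $e(n)=0$ for all $n$.

*Proof:* The event $\{N_{t-1}=n\}$, and on this event the data available when $S_t$ is chosen, are determined by $\mathcal F_n$, the covariates, and the randomizer. On this event, therefore, the conditional distribution of the parameters and responses given the data is their conditional distribution given $\mathcal F_n$. The conditional expected reward is

$$X_t(S_t)+\sum_{a\in S_t}\mu_a(n_a)=\max_S\{X_t(S)+I(S)\}-\gamma_t-\sum_{a\in S_t}\rho_a(n_a).$$

Since $X_t$ is independent of the past, the maximum has expectation $EM\{I(N_{t-1})\}=EM(\Theta)-Ee(N_{t-1})$. The last sum is $H(N_t)-H(N_{t-1})$. Summing over $t$ gives (2.5).

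The $\Theta_a$ are independent given $\mathcal F_n$. So conditional expectation passes through a multilinear $\Phi$, and $e(n)=0$. ∎

## 3. OPTIMALITY OF THE INDEX POLICY

In a multilinear model, the index policy minimizes the first term on the right of (2.5), and the third term vanishes. The second term may grow without bound. We show that no policy can profitably reduce it.

### 3.1 The Main Result

*Theorem 1:* Suppose that C1 and C2 hold and that the model is multilinear. For every $\epsilon>0$, every $T$, and every policy with $V_T(\delta)>-\infty$,

$$\big|V_T(\delta^*)-V_T(\delta)-G_T(\delta)\big|\le\epsilon G_T(\delta)+C_\epsilon/T,$$

where $C_\epsilon$ depends only on $\epsilon,K,B,L,p_0$, and $b_0$.

Let $\nu_t$ be the vector with components $\nu_{a,t}=\lceil tp_a(\Theta)\rceil$.

*Corollary 1:* Under the conditions of Theorem 1:

(a) $0\le U_T-V_T(\delta^*)\le C/T$ for all $T$.

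(b) With discount factor $\alpha\in[\tfrac12,1)$, the total discounted reward of $\delta^*$ is within $C(1-\alpha)\log\{1/(1-\alpha)\}$ of the optimum.

(c) For every policy, $U_T-V_T(\delta)\to\sum_{t\ge1}E\gamma_t\le\infty$. In particular, $\delta^*$ is the only policy, up to null sets, that is optimal in the limit.

(d) If $V_T(\delta)\ge V_T(\delta^*)$, then the expected number of $t\le T$ with $S_t\ne s\{X_t,I(N_{t-1})\}$ is at most $C$.

(e) The Bayes regret is

$$T\,EM(\Theta)-U_T=\sum_aE\sum_{j<\nu_{a,T}}\rho_a(j)+O(T^{-1/2}).$$

### 3.2 Preliminary Inequalities

The lemmas of this subsection hold for arbitrary scales and do not use (2.2). We write $\|\cdot\|_q$ for the unconditional $L^q$ norm, and use two standard facts for $1<q<\infty$.

- *Burkholder's inequality:* for martingale differences $\Delta_i$, the norms $\|\sum\Delta_i\|_q$ and $\|(\sum\Delta_i^2)^{1/2}\|_q$ are within constant factors of one another (Hall and Heyde 1980, Ch. 2).
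- *The maximal inequality:* $\|\sup_n|E(\xi\mid\mathcal F_n)|\,\|_q\le\{q/(q-1)\}^K\|\xi\|_q$. This is Doob's inequality applied in each independent coordinate (Cairoli 1970).

Let

$$r_t=\sum_a\sup_{j\ge\lfloor p_0t/2\rfloor}v_a(j),\qquad d_t=\sum_a\sup_{j\ge\lfloor p_0t/2\rfloor}|I_a(j)-\Theta_a|.$$

*Lemma 2:* $\|r_t\|_6\le C(1+t)^{-1}$ and $\|d_t\|_{12}\le C(1+t)^{-1/2}$.

*Proof:* Both variables are bounded, so we may suppose that $i=\lfloor p_0t/2\rfloor\ge1$. Let $\xi=\Theta_a-(Y_{a,1}+\cdots+Y_{a,i})/i$. By Burkholder's inequality, $\|\xi\|_{12}\le Ci^{-1/2}$. If $n_a\ge i$, then

$$v_a(n_a)\le E(\xi^2\mid\mathcal F_n),\qquad\mu_a(n_a)-\Theta_a=E(\xi\mid\mathcal F_n)-\xi.$$

Apply the maximal inequality, and note that $\rho_a\le Cv_a^{1/2}$ by (2.3). ∎

Now fix $T$ and a policy $\delta$ with $G=G_T(\delta)<\infty$. Let $\mathcal A$ be generated by all the parameters and responses, observed or not. Let $P$ and $Q$ be the conditional distributions of $(S_1,\ldots,S_T)$ given $\mathcal A$, under $\delta^*$ and $\delta$ respectively. Let $\kappa=E_Q\log(Q/P)$.

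For a function $\xi$ on $\mathcal S^T$, which may depend on $\mathcal A$, define the Orlicz norms

$$[\xi]_i=\inf\{\sigma>0:E_P\exp(|\xi/\sigma|^i)\le2\},\qquad i=1,2.$$

These norms and $\kappa$ are $\mathcal A$-measurable.

*Lemma 3:* $E\kappa\le8LG/p_0$. Moreover,

$$|E_Q\xi-E_P\xi|\le C[\xi]_1(\sqrt\kappa+\kappa),\qquad|E_Q\xi-E_P\xi|\le C[\xi]_2\sqrt\kappa. \tag{3.1}$$

*Proof:* Run $\delta$, and condition on $\mathcal A$, the randomizer, and $X_1,\ldots,X_{t-1}$. Let $q_t$ be the conditional probability that $S_t$ differs from $s\{X_t,I(N_{t-1})\}$. When it does, $\gamma_t\ge\Delta\{X_t,I(N_{t-1})\}$. By C1, the conditional probability that $\gamma_t>u$ is at least $q_t-Lu$. Integrating over $u$ and summing over $t$ gives

$$\sum_{t\le T}Eq_t^2\le2LG. \tag{3.2}$$

The conditional distributions of $S_t$ and $s\{X_t,I(N_{t-1})\}$ differ by at most $2q_t$ in $\ell^1$. By C2, their chi-squared divergence, and hence their relative entropy, is at most $4q_t^2/p_0$. The second distribution depends only on $\mathcal A$ and $S_1,\ldots,S_{t-1}$, and is the transition law of $P$. The chain rule and the convexity of relative entropy now give $E\kappa\le(4/p_0)\sum Eq_t^2$, which proves the first assertion.

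The inequalities (3.1) are standard (cf. Bolley and Villani 2005). For real $z$,

$$z(E_Q\xi-E_P\xi)\le\kappa+\log E_Pe^{z(\xi-E_P\xi)}.$$

The last term is at most $Cz^2[\xi]_1^2$ when $|z|[\xi]_1\le c$, and at most $Cz^2[\xi]_2^2$ for all $z$ (Vershynin 2018, Props. 2.5.2 and 2.7.1). Optimize over $z$ of either sign. ∎

We next control the counts under $P$. Let

$$A_t=\max_a\Big|N_{a,t}-\sum_{j=0}^{t-1}p_a\{I(N_j)\}\Big|.$$

Let $\tau$ be the last $t\le T$ at which some $N_{a,t}<p_0t/2$, with $\tau=0$ if there is none. Under $P$, the quantities inside the absolute value are martingales with bounded increments. Also $p_a\ge p_0$, so $\tau=t\ge1$ implies $A_t>p_0t/2$. The Azuma–Hoeffding inequality gives

$$P(A_t\ge u)\le2Ke^{-2u^2/t},\qquad P(\tau\ge k)\le Ce^{-ck}. \tag{3.3}$$

For $\tau<j\le T$ we have $|I(N_j)-\Theta|_1\le d_j$. So, by (2.1),

$$|N_t-\nu_t|_\infty\le A_t+\tau+2+L\sum_{j<t}d_j,\qquad t\le T. \tag{3.4}$$

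*Lemma 4:* Let $\xi=H(N_T)-H(\nu_T)$. Then $E\,E_P|\xi|\le CT^{-1/2}$, and for every $\epsilon>0$,

$$E|E_Q\xi-E_P\xi|\le\epsilon G+C_\epsilon/T.$$

*Proof:* Let $\bar H=H(T,\ldots,T)$, so that $|\xi|\le\bar H$. If $\tau<T$, all components of $N_T$ and $\nu_T$ are at least $p_0T/2$. Thus, by (2.3),

$$|\xi|\le Cr_T|N_T-\nu_T|_\infty+\bar H\tau/T$$

in all cases. By (3.3) and (3.4), $[\xi]_1\le C\sigma$, where

$$\sigma=r_T\Big(\sqrt T+\sum_{j<T}d_j\Big)+\bar H/T.$$

Lemma 2 gives $\|r_T\|_6\le C/T$, $\|\sum_{j<T}d_j\|_{12}\le C\sqrt T$, and $\|\bar H\|_6\le C\log(1+T)$. By Hölder's inequality,

$$\|\sigma\|_4\le CT^{-1/2}. \tag{3.5}$$

This proves the first assertion.

Fix $h>0$. If $\sigma\le h$, then (3.1) gives $|E_Q\xi-E_P\xi|\le C(h\kappa+\sigma^2/h)$. If $\sigma>h$, then

$$|E_Q\xi-E_P\xi|\le2\bar H\le2T\sigma\le2T\sigma^4/h^3.$$

By Lemma 3 and (3.5), the expectation is at most $ChG+C(h^{-1}+h^{-3})/T$. Take $h$ to be a small multiple of $\epsilon$. ∎

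### 3.3 Proof of the Main Result

*Proof of Theorem 1:* Subtract (2.5) for $\delta^*$ from (2.5) for $\delta$. Since $e=0$ and $H(\nu_T)$ is $\mathcal A$-measurable,

$$V_T(\delta^*)-V_T(\delta)=G+E(E_Q\xi-E_P\xi).$$

Now apply Lemma 4. ∎

*Proof of Corollary 1:* Taking $\epsilon=\tfrac12$ gives

$$V_T(\delta)\le V_T(\delta^*)+C/T-\tfrac12G_T(\delta),$$

which proves (a). The discounted value of a policy is $(1-\alpha)\sum_T\alpha^{T-1}V_T(\delta)$, so (b) follows from (a).

For (c), let $T\to\infty$ and then $\epsilon\to0$ in Theorem 1, and use (a). The limit is zero only if every $\gamma_t$ vanishes almost surely. By C1 and induction on $t$, the policy then coincides with $\delta^*$.

Under the hypothesis of (d), $G_T(\delta)\le C/T$. By (3.2), $\sum Eq_t\le\{2LTG_T(\delta)\}^{1/2}\le C$. Finally, (e) follows from (a), Lemma 1, and the first assertion of Lemma 4. ∎

## 4. NECESSITY OF THE CONDITION

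In this section the errors of each treatment are iid, independent of the parameters, and have a fixed distribution with mean zero and finite twelfth moment. The priors of the $\Theta_a$ vary.

An *additive index rule* is given by real functions $\iota_1,\ldots,\iota_K$ of a probability distribution. It chooses a set maximizing $X_t(S)+\sum_{a\in S}\iota_a(\pi_a)$, where $\pi_a$ is the current posterior distribution of $\Theta_a$. The functions may depend on the distributions of the covariates and errors.

*Theorem 2:* Suppose that C1 and C2 hold and that $M$ is strictly convex on a convex neighborhood of $B$. There is an additive index rule that is optimal in the limit for every product prior on $B$ if and only if the model is multilinear.

*Proof:* Sufficiency is Corollary 1. For necessity, fix $a$ and $\theta_{-a}$. Let $\Theta_a$ have any prior $\pi_a$, and let the other priors be degenerate at $\theta_{-a}$. On the smaller box $J_a\times\{\theta_{-a}\}$, the model is multilinear with the scale $g=M(\cdot,\theta_{-a})$. Its initial index vector $w$ is

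$$w_a=g^{-1}\Big(\int g\,d\pi_a\Big),\qquad w_b=\theta_b\quad(b\ne a). \tag{4.1}$$

By Corollary 1(c), any policy that is optimal in the limit has $S_1=s(X_1,w)$ almost surely.

For the given rule, $S_1$ also maximizes $X_1(S)+\iota(S)$, where $\iota$ is its initial index vector. Hence $S_1$ is a maximizer at every point of the segment from $w$ to $\iota$, and $M$ is affine on that segment. Strict convexity forces $\iota=w$. Thus $w_a=\iota_a(\pi_a)$ does not depend on $\theta_{-a}$.

Let $g_a$ be one fixed section in coordinate $a$, and let $g$ be any other. We have shown that $\phi=g\circ g_a^{-1}$ satisfies $\phi(E\xi)=E\phi(\xi)$ for every random variable $\xi$ with values in $g_a(J_a)$. So $\phi$ is affine. Therefore $M$ is affine in each $g_a(\theta_a)$ separately, which is (2.2). ∎

For independent covariates and one treatment per patient, the condition can be solved explicitly, and a wider class of rules can be admitted. A *general index rule* gives treatment $a$ a measurable score $\iota_a(W_a,\pi_a)$. It chooses the standard if no score is positive, and otherwise a treatment with the highest score.

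*Theorem 3:* Let $K\ge2$, let $\mathcal S$ consist of $\emptyset$ and the singletons, and let $X(\{a\})=W_a$. Suppose that the $W_a$ are independent, with finite means and bounded, everywhere positive densities. There is a general index rule that is optimal in the limit for all independent, compactly supported priors on $(-\infty,0]$ if and only if every $W_a$ has an exponential upper tail (2.4).

*Proof:* Conditions C1 and C2 hold on every compact box. Sufficiency follows from Example 2.

For necessity, take the priors that led to (4.1). The event that the first patient receives the standard is, almost surely, both

$$\bigcap_b\{\iota_b(W_b,\pi_b)\le0\}\qquad\text{and}\qquad\bigcap_b\{W_b+w_b\le0\}.$$

These are product events of positive probability, so their factors agree almost surely. Hence

$$\Pr(W_a\le-w_a)=\Pr\{\iota_a(W_a,\pi_a)\le0\},$$

and $w_a$ does not depend on $\theta_{-a}$. As in Theorem 2, all sections of $M$ in coordinate $a$ are affine transforms of one another on $(-\infty,0]$.

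The affine transforms of a fixed function form a set that is closed under pointwise limits. As the other coordinates tend to $-\infty$, the sections converge to the strictly increasing function $M_a(z)=E(W_a+z)^+$. So every section, and every limit of sections, is affine in $M_a$.

Now let all coordinates but two, say the first two, tend to $-\infty$. The limit

$$M_{12}(\theta_1,\theta_2)=E\max(0,W_1+\theta_1,W_2+\theta_2)$$

is affine in each of $M_1(\theta_1)$ and $M_2(\theta_2)$. Letting $\theta_1$ or $\theta_2$ tend to $-\infty$ identifies three of its four coefficients:

$$M_{12}=M_1+M_2-kM_1M_2$$

for some constant $k$.

The probability that both $W_1+\theta_1$ and $W_2+\theta_2$ are negative is $1-\partial_1M_{12}-\partial_2M_{12}$. By independence it is also $(1-M_1')(1-M_2')$. Equating the two and dividing by $M_1'M_2'>0$ gives

$$k\left\{\frac{M_1(\theta_1)}{M_1'(\theta_1)}+\frac{M_2(\theta_2)}{M_2'(\theta_2)}\right\}=1,\qquad\theta_1,\theta_2\le0.$$

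Each ratio is therefore a positive constant, $1/\lambda_a$ say. Then $\Pr(W_a>x)=M_a'(-x)$ is proportional to $e^{-\lambda_ax}$ for $x\ge0$. ∎

## 5. NEARLY MULTILINEAR MODELS

If (2.2) fails by an amount $\eta$, the direct bound on the last term of (2.5) is of order $\eta\log T$. The loss of the index policy is much smaller.

*Theorem 4:* Suppose that C1 and C2 hold and that $M=(\Phi+\Psi)\circ g$ on $B$. Here $g=(g_1,\ldots,g_K)$ consists of scales, $\Phi$ is affine in each variable, and $\nabla\Psi$ is Lipschitz with constant $\eta$ on $g(B)$. There are constants $c$ and $C$ such that, if $\eta\le c$, then

$$U_T-V_T(\delta^*)\le C(\eta^2+1/T)\qquad\text{for all }T.$$

Write $\Xi=g(\Theta)$ and $u(n)=E(\Xi\mid\mathcal F_n)=g\{I(n)\}$. Then

$$e(n)=E\{\Psi(\Xi)\mid\mathcal F_n\}-\Psi\{u(n)\},\qquad|e(n)|\le\eta\sum_av_a(n_a). \tag{5.1}$$

We first show that $e$ varies slowly along the path $\nu_t$.

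*Lemma 5:* For $m=1,2,4,\ldots$, let $\ell=\lfloor p_0m/2\rfloor$, $k=\lceil m^{3/4}\rceil$, and

$$\Omega_m=\sum_{m\le t<2m}\max\big\{|e(n)-e(\nu_t)|:n\in[\ell,2m]^K,\ |n-\nu_t|_\infty\le k\big\}.$$

Then $\|\Omega_m\|_2\le C\eta m^{-1/16}$.

*Proof:* Throughout, all components of $n$ are at least $\ell$. Let $\tilde\Psi$ be $\Psi$ minus its tangent plane at $u^0=u(\ell,\ldots,\ell)$. The plane is $\mathcal F_n$-measurable, so $\tilde\Psi$ may replace $\Psi$ in (5.1). Since $|\Xi-u(n)|\le d_m$,

$$|\tilde\Psi(\Xi)|\le\eta d_m^2,\qquad|\tilde\Psi\{u(n)\}-\tilde\Psi\{u(n')\}|\le2\eta d_m|u(n)-u(n')|.$$

Cover $[\ell,2m]$ by at most $Cm/k$ blocks $[b_i,b_{i+1}]$, where $b_i=\ell+(i-1)k$ for $i\ge1$. Fix $a$. If $n_a$ is in block $i$, let $n'$ be $n$ with $n_a$ replaced by $b_i$. Let $\omega_{a,i}$ be the supremum of $|e(n)-e(n')|$ over such $n$.

Consider the martingale in $j$ obtained by conditioning $\tilde\Psi(\Xi)$ on $Y_{a,1},\ldots,Y_{a,j}$ and on all parameters and responses of the other treatments. Let $\Delta_i$ be its increment over block $i$. Let $\Delta_i'$ be the increment of the martingale $u_a$ over the same block. By the independence of the treatments,

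$$E\{\tilde\Psi(\Xi)\mid\mathcal F_n\}-E\{\tilde\Psi(\Xi)\mid\mathcal F_{n'}\}=E(\Delta_i\mid\mathcal F_n),\qquad|u(n)-u(n')|=|E(\Delta_i'\mid\mathcal F_n)|.$$

The maximal inequality and Lemma 2 now give

$$\|\omega_{a,i}\|_2\le C\|\Delta_i\|_2+C\eta m^{-1/2}\|\Delta_i'\|_4.$$

By orthogonality, $\sum_i\|\Delta_i\|_2^2\le\eta^2Ed_m^4\le C\eta^2m^{-2}$. By Burkholder's inequality, $\sum_i\|\Delta_i'\|_4^4\le E(\sum_i\Delta_i'^2)^2\le Cm^{-2}$. Hölder's inequality over the blocks yields

$$\sum_i\|\omega_{a,i}\|_2\le C\eta m^{-1}(m/k)^{3/4}.$$

Pass from $\nu_t$ to $n$ one coordinate at a time. This shows that the $t$th term of $\Omega_m$ is at most $2\sum\omega_{a,i}$, where the sum is over all $a$ and the blocks within distance $k$ of $\nu_{a,t}$. Since $p_a(\Theta)\ge p_0$, each pair $(a,i)$ occurs for at most $Ck$ values of $t$. Hence $\|\Omega_m\|_2\le C\eta(k/m)^{1/4}$, as required. ∎

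*Proof of Theorem 4:* Use the notation of Section 3.2, and let

$$\zeta=\sum_{t=1}^{T-1}\{e(N_t)-e(\nu_t)\},\qquad\Gamma=\max_{1\le t\le T}t^{-5/8}|N_t-\nu_t|_\infty,$$

$$\Lambda=1+\sum_{j\ge0}(1+j)^{-5/8}d_j,\qquad\Lambda'=\sum_{t\ge1}t^{-1/16}r_t.$$

By Lemma 2, $\|\Lambda\|_{12}+\|\Lambda'\|_6\le C$. By (3.3), for $x\ge1$,

$$P\Big(\max_tt^{-5/8}A_t\ge x\Big)\le2K\sum_te^{-2x^2t^{1/4}}\le Ce^{-x^2}.$$

So (3.3) and (3.4) give $[\Gamma]_1\le C\Lambda$.

Write $\zeta=\zeta_1+\zeta_2$, where $\zeta_1$ contains the terms with $t\le\tau$. Then $|\zeta_1|\le C\eta\tau$, and $[\zeta_1]_1\le C\eta$.

By (5.1), a term with $t>\tau$ is at most $2\eta r_t$ in absolute value. Those with $t\le(2\Gamma)^8$ therefore contribute at most $2\eta\Lambda'(2\Gamma)^{1/2}$. For a remaining $t$, choose the power of two $m$ with $m\le t<2m$. Then $N_t\in[\ell,2m]^K$ and

$$|N_t-\nu_t|_\infty\le\Gamma t^{5/8}\le t^{3/4}/2\le m^{3/4}.$$

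These terms contribute at most $\sum_m\Omega_m$. Since $[\sqrt\Gamma\,]_2=[\Gamma]_1^{1/2}$,

$$[\zeta_2]_2\le C\Big(\eta\Lambda'\sqrt\Lambda+\sum_m\Omega_m\Big).$$

By Lemma 5, the right side has $L^2$ norm at most $C\eta$.

Lemma 3 and the Cauchy–Schwarz inequality now give $E|E_Q\zeta-E_P\zeta|\le C\eta(\sqrt G+G)$. Combine this with Lemma 1 and with Lemma 4 for $\epsilon=\tfrac14$:

$$V_T(\delta)-V_T(\delta^*)\le-\tfrac34G+C\eta(\sqrt G+G)+C/T.$$

If $C\eta\le\tfrac14$, maximizing the right side over $G$ completes the proof. ∎

*Corollary 2:* In Example 2, replace the density $f_a$ of each $W_a$ by a density $\tilde f_a$ with finite mean and

$$\sup|\tilde f_a-f_a|+\int|\tilde f_a-f_a|\le\eta.$$

For all sufficiently small $\eta$, the policy with indices (1.2) is within $C(\eta^2+1/T)$ of the Bayes value of the new problem, for every $T$.

*Proof:* For small $\eta$, C1 and C2 hold with common constants. In the original model, $p_a(\theta)=E\bar F_a(\beta_a-\theta_a)$, where $\bar F_a$ is the survival function of $W_a$. For given $D$ and $W_b$, $b\ne a$, the threshold $\beta_a$ is either infinite for all $\theta$ or Lipschitz with constant 1 in each $\theta_b$.

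Replacing $\bar F_a$ changes the integrand by a function of $\theta$ whose size and Lipschitz constant are $O(\eta)$. Replacing the other densities changes the integrating measure by $O(\eta)$ in total variation, and the integrand is uniformly bounded and Lipschitz. So $\nabla(\tilde M-M)$ has size and Lipschitz constant $O(\eta)$, where $\tilde M$ belongs to the new problem. Apply Theorem 4 with $\Psi=(\tilde M-M)\circ g^{-1}$. ∎

## 6. DISCUSSION

The index policy can be carried out by patients who choose for themselves. If a patient who takes treatment $a$ is paid the current premium $\rho_a$, then the self-interested choice is that of $\delta^*$. In a multilinear model, Lemma 1 shows that the expected total payment equals the regret of $\delta^*$ exactly, at every horizon.

By Corollary 1(e), the Bayes regret in a multilinear model tends to

$$\sum_a\sum_{j\ge0}E\rho_a(j)\le\infty.$$

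In Example 2, each treatment contributes a term that is unaffected by its competitors, by the restrictions on combining treatments, and by how often it is available. If one use reveals the parameter, that term is simply $\rho_a(0)=\lambda_a^{-1}\log Ee^{\lambda_a\Theta_a}-E\Theta_a$.

The gain over the myopic rule can be large. Take $K=1$ and $D=0$ in Example 2, let one use reveal the parameter, and write $\rho=\rho_1(0)$. Through its first use of the drug, the myopic rule has regret $M(I)-M(\mu)$ per period, and the mean waiting time is $1/M'(\mu)$. Its total regret is therefore $(e^{\lambda\rho}-1)/\lambda$, while that of the index policy is $\rho$.

The results have limits. The index policy is not claimed to be exactly Bayes at a fixed horizon or discount factor. The constants depend on $p_0$, which can be very small when there are many prescriptions. Independent priors, separately observed responses, and known additive covariate effects are all used in Lemma 1, and we make no claim without them.
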